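# Learning the penalty function from linkage disequilibrium: Polynomial-time sparse regression for ordered covariates with low-rank dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong correlation among nearby markers is a central obstacle to penalized regression in genome-wide association studies. We show that it can be overcome by learning the penalty from the covariates. We assume that the $p$ covariates come in a known order and that the dependence between adjacent segments has effective rank at most $K$. This covers hidden Markov models, banded covariance or precision matrices, latent factors and their sums. The covariance is otherwise unknown, and its eigenvalues may be arbitrarily small. For linear regression with sub-Gaussian covariates and $s$ nonzero coefficients, our estimator has prediction error $O(\sigma^2sK\log^2p/n)$ with high probability. It selects no noise variable, and it selects every covariate whose effect, scaled by its residual standard deviation given all other covariates, exceeds a constant times $\sigma(\log p/n)^{1/2}$. Up to logarithmic factors and the sub-Gaussian constant, it needs $sK$ labeled and $s^4K^3$ unlabeled observations. The running time is a polynomial whose degree depends on neither $s$ nor $K$. For generalized linear models with bounded covariates and a bounded linear predictor, we obtain a similar estimation rate with no restriction on allele frequencies or recombination rates, given an unlabeled panel of size polynomial in $n$, $s$, $K$ and $\log p$.

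**Keywords and phrases:** Canonical correlation; folded-concave penalties; genome-wide association studies; ill-conditioned designs; reference panel.

## 1. Introduction

A genome-wide association (GWA) study regresses a trait on a very large number of single nucleotide polymorphisms (SNPs). Because of linkage disequilibrium (LD), neighboring SNPs are often nearly collinear. This dependence is strong, but it is also simple. In the hidden Markov models used for genotypes (Scheet and Stephens, 2006; Sesia, Sabatti and Candès, 2019), all dependence between the two sides of a locus passes through one ancestral state. Population stratification adds a few factors shared by the whole genome.

Chen, Sun and Fine (2016) asked which penalty should be used for such data. They studied SCAD (Fan and Li, 2001), MCP (Zhang, 2010), SICA (Lv and Fan, 2009) and the Log penalty, with two goals: setting all noise coefficients to zero and estimating the signals without bias. They showed that MCP, SICA and Log admit a good local solution under mild conditions when two parameters are tuned. Whether an algorithm finds that solution is a separate question. The standard guarantees for computed solutions require sparse or restricted eigenvalues bounded away from zero (Wang, Kim and Li, 2013; Loh and Wainwright, 2017), which strong LD violates. Best subset selection avoids this requirement (Shen et al., 2013). For general designs, however, there is evidence that no polynomial-time method can match it (Zhang, Wainwright and Jordan, 2014; Gao and Aragam, 2025).

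The closest positive results concern special Gaussian designs. Kelner et al. (2020) assume that the covariates and the response are jointly walk-summable. Kelner et al. (2021) precondition the Lasso when the precision matrix is supported on a known graph of small treewidth. Kelner et al. (2023) treat a known covariance with few outlying eigenvalues. Kelner et al. (2024) treat an unknown covariance that a diagonal rescaling makes well conditioned, apart from a low-rank term. Hidden Markov designs need not belong to any of these classes. Their precision matrices are typically dense, and they can have a number of tiny eigenvalues proportional to $p$.

In this paper we assume only that few canonical correlations between adjacent segments of the genome are appreciable. We do not fit a model for the covariates or estimate their covariance matrix. Instead, we alternate between solving a convex penalized problem and redesigning its penalty from unlabeled data. For sub-Gaussian designs, and with enough unlabeled data, this attains the prediction rate of best subset selection up to a factor $K\log p$, where $K$ measures the number of appreciable canonical correlations. Under a minimum effect size condition, it also attains both goals above. A variant gives the estimation rate, with one more logarithm, for bounded genotypes and case-control traits.

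Several ingredients are borrowed. Our penalties are latent group Lasso norms (Jacob, Obozinski and Vert, 2009), and canonical correlations were used to form groups by Bühlmann et al. (2013). Recursive compression of off-diagonal blocks comes from hierarchical matrices (Hackbusch, 1999). Representing sparse vectors economically in a new dictionary, and boosting a slow rate to a fast one, are ideas of Kelner et al. (2021, 2023). We also use shrinking constraint radii (Agarwal, Negahban and Wainwright, 2012), an energy increment argument in the style of Frieze and Kannan (1999), and debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). The new step is Proposition 2. It shows that a mediocre penalty can be turned into a nearly ideal one, from a sample whose size is polylogarithmic in $p$ and does not depend on the eigenvalues.

## 2. Theoretical results

### 2.1. Notations and problem setup

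We observe $n$ independent copies of $(x,y)$, with $x\in\mathbb R^p$ and $p\ge2$. We also observe an independent *panel* of $N$ copies of $x$. If there is no external panel, part of the sample can serve as one. Let $\Sigma=E(xx^\top)$, $\langle u,v\rangle=u^\top\Sigma v$ and $\|v\|^2=\langle v,v\rangle$. A subscript $G$ means that a matrix $G$ replaces $\Sigma$. The Gram matrix of a batch of observations is the average of their $xx^\top$. The letter $C$ denotes absolute constants.

Split $\{1,\dots,p\}$ into two intervals whose lengths differ by at most one, and continue until only singletons remain. The resulting intervals are the *nodes* of a binary tree with $D=\lceil\log_2p\rceil+1$ levels. The children of a node $I$ are $I_1$ and $I_2$. We write $v|_I$ for $v$ with its entries outside $I$ set to zero, and use the same notation for subspaces.

**Condition 1**—There is an integer $K\ge1$ such that, for every non-leaf node $I$, the canonical correlations $\rho_1,\rho_2,\dots$ between $x_{I_1}$ and $x_{I_2}$ satisfy
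$$\sum_i\min\{1,(8D\rho_i)^2\}\le K.$$

Here the $\rho_i$ are the singular values of $\Sigma_{I_1I_1}^{-1/2}\Sigma_{I_1I_2}\Sigma_{I_2I_2}^{-1/2}$, with generalized inverses if needed. They may be arbitrarily close to one. Condition 1 holds whenever every block $\Sigma_{I_1I_2}$ has rank at most $K$, and it covers the following designs.

- For a hidden Markov model with $q$ states, $x_{I_1}$ and $x_{I_2}$ are independent given the state at their boundary, so $K=q$. Genotypes formed from two independent haplotypes have $K=q+1$. A mixture of $J$ such populations has $K=J(q+1)$.
- If $\Sigma$ or $\Sigma^{-1}$ has bandwidth $q$, then $K=q$. The second case holds because inversion preserves the rank of the off-diagonal block in a two-block partition.
- Rank bounds add when matrices are added, so $J$ latent factors cost at most $J$.
- Exact low rank is unnecessary. For centered Gaussian $x$, $\sum_i\rho_i^2$ is at most twice the mutual information between $x_{I_1}$ and $x_{I_2}$. Bounded mutual information therefore gives $K=O(\log^2p)$.

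**Condition 2**—The coefficient vector $\beta$ has support $S$ with $|S|\le s$, where $s\geq1$, and $\|\beta\|_1\le R$.

We consider two alternative models.

**Condition 3.1**—$\Sigma$ is positive definite and $\Sigma_{jj}\le1$. For some $\kappa\ge1$, the sub-Gaussian norm of $v^\top x$ is at most $\kappa\|v\|$ for all $v$. The response is $y=x^\top\beta+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of $x$.

**Condition 3.2**—$|x_j|\le1$ for all $j$, $E(y\mid x)=\varphi'(x^\top\beta)$ and $E(y^2\mid x)\le\sigma^2$. The known function $\varphi$ satisfies $\varphi''\ge1$ and $|\varphi'|\le\sigma$ on $[-R,R]$.

For every centered Gaussian design, $\kappa$ is an absolute constant. In Condition 3.2, $\Sigma$ may be singular. Logistic regression satisfies that condition with $\sigma=4e^R$, after $y$ and $\varphi$ are multiplied by $4e^R$.

The procedures take $s,K,R,\sigma$ and, under Condition 3.1, $\kappa$ as inputs. Set
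$$m=1+KD,\qquad H=1+R\sqrt n/\sigma,\qquad T=2+\lceil\log_2H\rceil .$$

### 2.2. The limits of tuning parameters

A single tightly correlated pair can stall the usual algorithm.

**Proposition 1.** *Let $n\ge C\log p$. Let $x$ be centered Gaussian with unit variances, with correlation $1-1/n$ between $x_1$ and $x_2$ and no other correlations. Let $\beta=(n/2)^{1/2}(1,-1,0,\dots,0)^\top$ and $\sigma=1$. With probability at least $1-C/p$, the following holds for every folded concave penalty $p_\varpi$ with $p'_\varpi(0+)>C(\log p/n)^{1/2}$. With standardized columns, zero is a local minimizer of the penalized least squares criterion and a fixed point of coordinate descent with local linear approximation.*

In this example $K=1$, and the signal explains half of the variance of $y$. The restriction on $p'_\varpi(0+)$ is implied, for large $n$, by Condition 3.3 of Chen, Sun and Fine (2016), which serves to suppress the noise. The conclusion does not depend on how many tuning parameters the penalty has.

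### 2.3. The role of a learned penalty

A *tree family* $\mathcal W=(W_I)$ assigns to each node $I$ a subspace of vectors supported in $I$. Each leaf receives its coordinate axis. The *width* of $\mathcal W$ is $\max_I\dim W_I$, and its penalty is
$$\|v\|_{\mathcal W}=\min\Big\{\sum_I\|w_I\|:\ v=\sum_Iw_I,\ w_I\in W_I\Big\}.$$
The computable version $\|v\|_{\mathcal W,G}$ uses $\|w_I\|_G$ in place of $\|w_I\|$. The family $\mathcal W^0$, with $W_I=\{0\}$ at all non-leaf nodes, gives the Lasso. The procedures of Section 3 start from $\mathcal W^0$ and revise it $T$ times. They run in time polynomial in $n$, $N$ and $p$.

**Theorem 1** (Estimation). *Assume Conditions 1, 2 and 3.1, and*
$$n\ge C\kappa^4sKD^2\,T,\qquad N\ge C\kappa^4s^4K^3D^{13}\,T.$$
*With probability at least $1-CT/p^2$, the estimator of Section 3.2 satisfies*
$$\|\hat\beta-\beta\|^2\le C\sigma^2sKD^2/n.$$

Let $\omega_j=\{(\Sigma^{-1})_{jj}\}^{-1/2}$ be the residual standard deviation of $x_j$ after linear regression on all other covariates.

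**Theorem 2** (Selection). *Under the assumptions of Theorem 1, with probability at least $1-CT/p^2$, the set $\hat S$ of Section 3.3 satisfies*
$$\{j:\ |\beta_j|\,\omega_j\ge C\sigma(D/n)^{1/2}\}\subseteq\hat S\subseteq S.$$
*If every $j\in S$ meets this effect size condition, then on the same event least squares on $\hat S$ equals the oracle estimator.*

No eigenvalue of $\Sigma$ appears in the sample sizes or in the error bound. The size of $\beta$ enters only through the logarithm $T$. In particular, the example of Proposition 1 is solved with $n$ and $N$ polylogarithmic in $p$.

The minimax prediction rate for $\Sigma=I$ is $\sigma^2s\log(p/s)/n$ (Verzelen, 2012). Theorem 1 is therefore within a factor $K\log p$ of optimal when, say, $s\le p^{1/2}$. For a diagonal plus rank-$K$ covariance, the bound of Kelner et al. (2024) is $\sigma^2(s^2+K)\log p/n$. Ours is linear in $s$, although it requires more observations of $x$. Some superlinear requirement is expected. Under a low-degree conjecture, Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) give evidence that about $s^2$ observations are needed in polynomial time, using rank-one perturbations of the identity.

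The threshold in Theorem 2 contains no factor of $s$ or $K$. It has the order required by $t$-tests in the full regression on all $p$ covariates, which cannot be fitted when $n<p$. For $\Sigma=I$ it is the optimal order (Wainwright, 2009).

The factor $\omega_j$ is also necessary when the $j$th column of $\Sigma^{-1}$ has only $q$ nonzero entries. Subtracting $\beta_j\omega_j^2$ times that column from $\beta$ removes the $j$th effect and leaves at most $s+q$ effects. The Kullback–Leibler divergence between the two models is $n\beta_j^2\omega_j^2/(2\sigma^2)$. Against such alternatives, the threshold can be lowered by at most a factor of order $(\log p)^{1/2}$.

For discrete genotypes, rare alleles and rare recombinations make $\kappa$ large. The next theorem removes $\kappa$ at the price of a larger panel.

**Theorem 3** (Genotypes and generalized linear models). *Assume Conditions 1, 2 and 3.2, $n\ge CDT$ and $N\ge(nHsKD)^C$. With probability at least $1-CT/p^2$, the estimator of Section 3.4 satisfies*
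$$\|\hat\beta-\beta\|^2\le C\sigma^2sKD^3/n.$$

Theorem 3 applies to every hidden Markov genotype model, with unknown parameters and a number of states that may grow.

## 3. Algorithm and tuning parameter selection

### 3.1. Redesigning the penalty

Let $G$ be positive semidefinite, and positive definite on subspaces $U$ and $V$. For $G$-orthonormal bases $(u_i)$ of $U$ and $(v_j)$ of $V$, define
$$\psi(U,V)=\sum_{i,j}\langle u_i,v_j\rangle_G^2 .$$
This is the sum of the squared canonical correlations under $G$. It does not decrease when either space grows, and it is at most the dimension of each space.

The operation $\mathrm{Redesign}(G,\mathcal W,b,\delta)$ takes a tree family $\mathcal W$, a current estimate $b$ and a tolerance $\delta$. It returns a new family $\mathcal W'$. Set $Q_{\rm root}=\mathrm{span}(b)$ and visit the non-leaf nodes $I$ from the root downward.

1. Set $O=Q_I+\sum_{J\supseteq I}W_J|_I$. Initialize two *pools* $P_k=O|_{I_k}$, $k=1,2$.
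2. Let $\Psi=\psi(P_1,P_2)+\psi(P_1,O)+\psi(P_2,O)$. Look for nodes $J_1\subseteq I_1$ and $J_2\subseteq I_2$ such that replacing each $P_k$ by $P_k+W_{J_k}$ raises $\Psi$ by more than $\delta^2$. Make the replacement, and repeat until no such pair exists.
3. Let $F_k\subseteq P_k$ be spanned by the canonical variates of $(P_1,P_2)$ whose correlation exceeds $1/(4D)$. Set $W'_I=Q_I+F_1+F_2$ and $Q_{I_k}=W'_I|_{I_k}$.

Call the spaces $W_J|_I$, for nodes $I\subseteq J$, and the spaces $\mathrm{span}(b|_I)$ the *base spaces*. There are at most $4pD$ of them. Put
$$\epsilon=\frac{\delta}{10\sqrt m},\qquad \tau=\Big\lceil\frac{8mD}{\delta^2}\Big\rceil,\qquad \ell=4D\tau+s+1 .$$

**Proposition 2** (Self-improvement). *Let $\Sigma$ be positive definite and satisfy Condition 1. Let $\mathcal W$ have width at most $m$, and let $0<\delta\le1/(4D)$. Suppose that*
$$(1-\epsilon)\|v\|^2\le\|v\|_G^2\le(1+\epsilon)\|v\|^2\tag{1}$$
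*for all $v$ in every sum of at most $\ell$ base spaces. Then step 2 makes fewer than $\tau$ replacements at each node, and $\mathcal W'$ has width at most $m$. Moreover, for every $\beta$ with at most $s$ nonzero entries,*
$$\|\beta-b\|_{\mathcal W'}\le5\sqrt{sD}\,\Big(\|\beta-b\|+\sqrt{D\delta}\,\|\beta-b\|_{\mathcal W}\Big).\tag{2}$$

For an orthogonal design, a sparse vector obeys $\|v\|_1\le\sqrt s\,\|v\|$. Inequality (2) restores this relation for the current error, up to a factor of order $\sqrt D$ and a small multiple of the old penalty. The width does not grow, so the operation can be repeated.

### 3.2. Estimation

For a sufficiently large absolute constant $C_1$ and $t=1,\dots,T$, set
$$n_0=\lceil C_1\kappa^4sDm\rceil,\qquad n_t=n_0+\lceil4^{t-T}n/8\rceil,\qquad r_t=2^{T-t}C_1\sigma sD\sqrt{8m/n}.$$
Let $\delta=10^{-4}/(sD^2)$. Divide the panel into $T+1$ equal batches, and start from $b_1=0$ and $\mathcal W_1=\mathcal W^0$. Stage $t$ has two steps.

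1. Take $n_t$ fresh labeled observations $(X,Y)$, with Gram matrix $G$. Let $b_{t+1}$ minimize $\|Y-Xb\|_2^2$ subject to $\|b-b_t\|_{\mathcal W_t,G}\le2r_t$.
2. With the Gram matrix $G'$ of a fresh panel batch, set $\mathcal W_{t+1}=\mathrm{Redesign}(G',\mathcal W_t,b_{t+1},\delta)$.

The estimator is $\hat\beta=b_{T+1}$. Like local linear approximation (Zou and Li, 2008), this solves a sequence of convex problems. Here the penalized directions are updated along with their weights.

### 3.3. Selection

Let $\mathcal W=\mathcal W_{T+1}$ and $\zeta=1/(sD\sqrt m)$, and let $G$ be the Gram matrix of the last panel batch. For each $j$, let $(\theta_j,w^{(j)})$ maximize $\theta$ over the pairs $(\theta,w)$ satisfying
$$\|w\|_G\le2,\qquad \|w\|_{\mathcal W,G}\le1/\zeta,\qquad |\langle w,v\rangle_G-\theta v_j|\le4\zeta\|v\|_G\ \text{ for all }I,\ v\in W_I.\tag{3}$$
With the $n'$ unused labeled observations $(X,Y)$, compute
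$$Z_j=\theta_j\hat\beta_j+(Xw^{(j)})^\top(Y-X\hat\beta)/n'.$$
Set $\hat S=\{j:|Z_j|>C_2\sigma(D/n)^{1/2}\}$, for a sufficiently large absolute constant $C_2$.

### 3.4. Bounded covariates

Under Condition 3.2, let $G$ be the Gram matrix of the whole panel plus $H^{-2}I$. Use the schedule of Section 3.2 with $n_0=\lceil C_1D\rceil$ and with each $r_t$ multiplied by $\sqrt D$. Stage $t$ now has four steps.

1. For each vector $v$ in a $G$-orthonormal basis of each space $W_I$ of $\mathcal W_t$, estimate $E(y\,x^\top v)$ from the fresh labeled batch. Use a median of means with a number of blocks proportional to $D$. Extend these estimates linearly to a functional $g_I$ on $W_I$.
2. Write $u=b_t+\sum_Ih_I$ with $h_I\in W_I$. Minimize the panel average of $\varphi(x^\top u)$ minus $\sum_Ig_I(h_I)$, subject to $\sum_I\|h_I\|_G\le2r_t$ and $\|u\|_1\le R$.
3. Starting from zero, apply $h=\lceil32H^2\rceil$ Frank–Wolfe steps to $b\mapsto\|u-b\|_G^2$ on $\{\|b\|_1\le R\}$. The result $b_{t+1}$ has at most $h$ nonzero entries.
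4. Set $\mathcal W_{t+1}=\mathrm{Redesign}(G,\mathcal W^0,b_{t+1},1/(4DH^2))$.

Again $\hat\beta=b_{T+1}$.

Each call of Redesign makes at most $\tau$ passes over pairs of nodes at each node. We abort if this limit is exceeded or if $G$ is singular on a space in use. Neither happens on the events of the theorems. All other steps are explicit convex programs of polynomial size. We count real arithmetic operations, and treat singular value decompositions and these programs as exactly solvable.

## 4. Conclusion and discussion

When dependence across the cuts of a known ordering has low effective rank, strong correlation is no computational barrier to near-optimal sparse prediction, given enough unlabeled data. Under the effect size condition of Theorem 2, it is no barrier to exact selection either. The gain comes from adapting the penalized directions to the LD pattern.

The results have limits. The powers in the panel sizes are large and have not been optimized, and we make no claim about practical performance. The selection condition uses the residual variance given all other markers. It can be stronger than the condition of Shen et al. (2013), which compares only small models. Theorem 3 concerns estimation only, and its panel must be larger than the labeled sample. It remains open whether about $s^2$ unlabeled observations suffice in Theorem 1, and whether the ordering can also be learned.

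## Appendix

### A.1. Proof of Proposition 1

We have $\mathrm{Var}(y)=2$ and $|E(x_jy)|\le(2n)^{-1/2}$ for every $j$. By Bernstein's inequality and a union bound, with probability at least $1-C/p$ every column satisfies $\|X_j\|_2^2\ge n/2$ and $|X_j^\top Y|/n\le C(\log p/n)^{1/2}$. After enlarging $C$, every standardized score at zero is smaller than $p'_\varpi(0+)$ in absolute value. Zero is therefore a local minimizer, and soft thresholding at $p'_\varpi(0+)$ leaves every coordinate at zero. ∎

### A.2. Proof of Proposition 2

**Step 1: termination and width.** We argue by induction down the tree. The hypothesis at a node $I$ of depth $d$ is that $\dim Q_I\le1+Kd$, and that $Q_I$ lies in a sum of $1+d(D+\tau)$ base spaces. This holds at the root.

Let $I$ be a non-leaf node, so that $d\le D-2$. Then $\dim O\le mD$. The restriction of a base space to a node is a base space or zero. After at most $\tau$ replacements, each pool therefore has dimension at most $m(D+\tau)$ and lies in a sum of
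$$1+(d+1)(D+\tau)\le2D\tau$$
base spaces. Hence (1) holds on $P_1+P_2$, which contains $O$.

Let $\hat\rho_i$ and $\tilde\rho_i$ be the canonical correlations of the pools under $G$ and under $\Sigma$, in decreasing order. The number $1+\hat\rho_i$ is the $i$th largest generalized eigenvalue of $\|u_1+u_2\|_G^2$ relative to $\|u_1\|_G^2+\|u_2\|_G^2$ on $P_1\times P_2$. The same description applies to $1+\tilde\rho_i$ under $\Sigma$. By (1) and the min–max principle,
$$1+\hat\rho_i\le(1+\tilde\rho_i)\frac{1+\epsilon}{1-\epsilon}.$$
Passing to subspaces cannot increase singular values, so $\tilde\rho_i\le\rho_i$. It follows that
$$\hat\rho_i\le\rho_i+5\epsilon.\tag{4}$$

Condition 1 implies $\sum_i\rho_i^2\le K$. If $\tau$ replacements were made, we would have
$$\tau\delta^2<\Psi\le2K+50\epsilon^2m(D+\tau)+2mD\le4mD+\tau\delta^2/2,$$
contrary to the definition of $\tau$. So fewer than $\tau$ replacements are made, and (1) also covers every trial replacement.

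Since $5\epsilon\le1/(8D)$, inequality (4) and Condition 1 show that at most $K$ of the $\hat\rho_i$ exceed $1/(4D)$. Thus $\dim F_k\le K$ and $\dim W'_I\le1+Kd+2K\le m$. Finally, $Q_{I_k}=Q_I|_{I_k}+F_k\subseteq P_k$, which proves the hypothesis for the children. Note that $W'_I\subseteq P_1+P_2$, so (1) holds on $W'_I$.

In Steps 2–4, all norms, inner products and projections refer to $G$.

**Step 2: consequences of stopping.** Fix a non-leaf node, and let $\Pi_k$ be the projection onto the final pool $P_k$. For $k=1,2$, take a node $J_k\subseteq I_k$ and a vector $w_k\in W_{J_k}$. Put $z_k=w_k-\Pi_kw_k$, so that $\|z_k\|\le\|w_k\|$.

If $z_k\ne0$, an orthonormal basis of $P_k$ can be extended to one of $P_k+W_{J_k}$ that includes $z_k/\|z_k\|$. The increase of $\Psi$ is the sum of the squared inner products that involve new basis vectors. By the stopping rule it is at most $\delta^2$. Therefore
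$$|\langle z_k,f\rangle|\le\delta\|w_k\|\|f\|\quad(f\in O\text{ or }f\in P_{3-k}),\qquad |\langle z_1,z_2\rangle|\le\delta\|w_1\|\|w_2\|.\tag{5}$$

**Step 3: splitting at one node.** Let $v=\beta-b$. Fix a decomposition $v=\sum_Jw_J$ with $w_J\in W_J$ and $\sum_J\|w_J\|=B:=\|v\|_{\mathcal W,G}$.

Starting from $u_{\rm root}=v$, we construct vectors $u_I$ supported in $I$ such that
$$u_I-v|_I\in Q_I.\tag{6}$$
If $I$ is a leaf, then $u_I\in W'_I$. The same holds if $I\cap S=\emptyset$, because then $v|_I=-b|_I\in Q_I$. In both cases we set $w'_I=u_I$ and stop.

Otherwise, define
$$a_k=\sum_{J\subseteq I_k}w_J,\qquad \mu_k=\sum_{J\subseteq I_k}\|w_J\|,\qquad \mu_I=\mu_1+\mu_2 .$$
By (6), the vector $o=u_I-a_1-a_2$ belongs to $O$. It satisfies $\|o\|\le\|u_I\|+\mu_I$. Write
$$u_I=\tilde u+e_1+e_2,\qquad e_k=a_k-\Pi_ka_k,\qquad \tilde u=o+\Pi_1a_1+\Pi_2a_2 .$$
Then $\tilde u|_{I_k}\in P_k$ and $e_k\perp P_k$. Summing (5) over the terms of $a_k$ gives
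$$|\langle e_k,\tilde u\rangle|\le\delta\mu_k(\|o\|+\mu_{3-k}),\qquad |\langle e_1,e_2\rangle|\le\delta\mu_1\mu_2 .$$
The cross terms in $\|\tilde u+e_1+e_2\|^2$ thus have total absolute value at most
$$2\delta(\mu_I\|o\|+3\mu_1\mu_2)\le\delta\|u_I\|^2+5\delta\mu_I^2 .$$
Hence
$$\|\tilde u\|^2+\|e_1\|^2+\|e_2\|^2\le(1+\delta)\|u_I\|^2+5\delta\mu_I^2.\tag{7}$$

Decompose $\tilde u|_{I_k}=f_k+q_k$, where $f_k\in F_k$ and $q_k\in P_k$ is orthogonal to $F_k$. Set
$$w'_I=f_1+f_2\in W'_I,\qquad u_{I_k}=q_k+e_k=u_I|_{I_k}-f_k .$$
Then $u_I=w'_I+u_{I_1}+u_{I_2}$, and (6) holds for both children.

Let $\eta=1/(4D)$. By the construction of canonical variates, $w'_I$ is orthogonal to both $q_1$ and $q_2$, and $|\langle q_1,q_2\rangle|\le\eta\|q_1\|\|q_2\|$. Thus
$$\|\tilde u\|^2\ge\|w'_I\|^2+(1-\eta)(\|q_1\|^2+\|q_2\|^2).$$
Also $\|u_{I_k}\|^2=\|q_k\|^2+\|e_k\|^2$. Combining these facts with (7) and $\delta\le\eta$, we obtain
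$$\|w'_I\|^2+\|u_{I_1}\|^2+\|u_{I_2}\|^2\le\frac{1+\eta}{1-\eta}\big(\|u_I\|^2+5\delta\mu_I^2\big).\tag{8}$$

**Step 4: summing over the tree.** Nodes of equal depth are disjoint, so their $\mu_I^2$ sum to at most $B^2$. Apply (8) level by level, using $\{(1+\eta)/(1-\eta)\}^D\le e^{2/3}<2$. This gives $v=\sum_Iw'_I$ with
$$\sum_I\|w'_I\|^2\le2(\|v\|^2+5D\delta B^2).$$
At most $s(D-1)$ nodes are split, so there are at most $2sD$ terms. By the Cauchy–Schwarz inequality,
$$\|v\|_{\mathcal W',G}\le2\sqrt{sD}\,\big(\|v\|_G^2+5D\delta\|v\|_{\mathcal W,G}^2\big)^{1/2}.$$
Inequality (1) holds on every $W_I$ and every $W'_I$. It also holds at $v$, which lies in a sum of $s+1$ base spaces. Since $\epsilon\le1/80$, converting the three norms from $G$ to $\Sigma$ gives (2). ∎

### A.3. Proof of Theorem 1

We use the matrix deviation inequality of Liaw et al. (2017). Let $G$ be the Gram matrix of $n'$ observations satisfying Condition 3.1, let $\mathcal T\subset\mathbb R^p$ be bounded, and let $g$ be a standard Gaussian vector. For $z\ge1$, with probability at least $1-2e^{-z^2}$,
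$$\sup_{v\in\mathcal T}\big|\|v\|_G-\|v\|\big|\le\frac{C\kappa^2}{\sqrt{n'}}\Big(E\sup_{v\in\mathcal T}|g^\top\Sigma^{1/2}v|+z\sup_{v\in\mathcal T}\|v\|\Big).$$
Suppose that $\mathcal T$ is the convex hull of the $\|\cdot\|$-unit balls of $M$ fixed subspaces of dimension at most $d$. By Gaussian concentration, the expectation is at most $\sqrt d+\sqrt{2\log M}$. So with probability at least $1-2/p^2$,
$$\sup_{v\in\mathcal T}\big|\|v\|_G-\|v\|\big|\le C\kappa^2\sqrt{(d+\log M+D)/n'}.\tag{9}$$

The stages use at most $T(n_0+1)+n/6\le n/2$ labeled observations. Put $r_{T+1}=r_T/2$. We show by induction that
$$\|\beta-b_t\|_{\mathcal W_t}\le r_t.\tag{10}$$
For $t=1$ this follows from $r_1\ge2H\sigma/\sqrt n\ge2R$. Assume (10), condition on all data used before stage $t$, and put $\Delta=\beta-b_{t+1}$.

*The fitting step.* Apply (9) to the spaces of $\mathcal W_t$. Since $m\ge D$, we get
$$\big|\|v\|_G-\|v\|\big|\le C\kappa^2\sqrt{m/n_t}\,\|v\|_{\mathcal W_t}\quad\text{for all }v.\tag{11}$$
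For large $C_1$, the coefficient on the right is at most $1/2$. The two norms then agree within a factor of two on each $W_I$, and so do the two penalties. Hence $\beta$ is feasible, $\|\Delta\|_{\mathcal W_t,G}\le4r_t$ and $\|\Delta\|_{\mathcal W_t}\le5r_t$.

Let $\boldsymbol\xi$ be the noise vector of the batch. By chi-squared tail bounds, with probability at least $1-1/p^2$ its projection on every space $XW_I$ has length at most $C\sigma\sqrt m$. Comparing the objective at $b_{t+1}$ and at $\beta$ gives
$$\|\Delta\|_G^2\le2|\boldsymbol\xi^\top X\Delta|/n_t\le C\sigma r_t\sqrt{m/n_t}.$$
The schedule ensures $n_t\ge C_1\kappa^4sDm$ and $r_t\ge C_1\sigma sD\sqrt{m/n_t}$. Together with (11), for large $C_1$ this yields
$$\|\Delta\|\le\big(C\sigma r_t\sqrt{m/n_t}\big)^{1/2}+C\kappa^2r_t\sqrt{m/n_t}\le\frac{r_t}{20\sqrt{sD}}.\tag{12}$$

*The redesign step.* The base spaces are independent of the fresh panel batch. Apply (9) to all sums of $\ell$ base spaces, taking $d=\ell m$ and $M=(4pD)^\ell$. Then (1) holds with probability at least $1-2/p^2$ once the batch size exceeds $C\kappa^4\ell m/\epsilon^2$. This quantity is of order
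$$\kappa^4m^3D^2/\delta^4\asymp\kappa^4s^4K^3D^{13},$$
so the assumption on $N$ suffices. Proposition 2 and (12) give
$$\|\Delta\|_{\mathcal W_{t+1}}\le r_t/4+25D\sqrt{s\delta}\,r_t=r_t/2 .$$
This is (10) for $t+1$, and the new family again has width at most $m$.

Each stage fails with probability at most $C/p^2$. At $t=T$, inequality (12) gives $\|\hat\beta-\beta\|^2\le C\sigma^2sDm/n$, and $m\le2KD$. ∎

### A.4. Proof of Theorem 2

We work on the event of the preceding proof. With $\Delta=\beta-\hat\beta$, we have $\|\Delta\|_{\mathcal W}\le r_T$ and $\|\Delta\|\le C\sigma/\kappa^2$.

The last panel batch has more than $C\kappa^4m/\zeta^4$ observations. By (9), the quadratic forms of $G$ and $\Sigma$ have relative error at most $\zeta^2$ on every space $W_I+W_J$. The associated bilinear forms obey the same bound. Expanding over optimal decompositions gives
$$|\langle w,v\rangle_G-\langle w,v\rangle|\le\zeta^2\|w\|_{\mathcal W}\|v\|_{\mathcal W}\quad\text{for all }w,v.\tag{13}$$
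As before, the two norms agree within a factor of two on each $W_I$.

*The value $\theta=\omega_j$ is feasible.* Let $w^*$ minimize
$$\tfrac12\|w\|^2-\omega_jw_j+\zeta\|w\|_{\mathcal W}.$$
Optimality gives $|\langle w^*,v\rangle-\omega_jv_j|\le\zeta\|v\|_{\mathcal W}$ for all $v$. Optimality along the ray through $w^*$ gives
$$\|w^*\|^2+\zeta\|w^*\|_{\mathcal W}=\omega_jw^*_j\le\|w^*\|,$$
where the inequality holds because $\omega_j=\min\{\|v\|:v_j=1\}$. Hence $\|w^*\|\le1$ and $\|w^*\|_{\mathcal W}\le1/(4\zeta)$. By (13), the pair $(\omega_j,w^*)$ satisfies (3). Therefore $\theta_j\ge\omega_j$.

*Every feasible pair has small bias.* From (3) and (13), we get $\|w^{(j)}\|_{\mathcal W}\le2/\zeta$, $\|w^{(j)}\|^2\le8$ and
$$|\langle w^{(j)},v\rangle-\theta_jv_j|\le10\zeta\|v\|_{\mathcal W}\quad\text{for all }v.$$

Let $G''$ and $\boldsymbol\xi$ be the Gram matrix and the noise vector of the remaining $n'\ge n/2$ observations. Then
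$$Z_j-\theta_j\beta_j=\big\{\langle w^{(j)},\Delta\rangle-\theta_j\Delta_j\big\}+\big\{\langle w^{(j)},\Delta\rangle_{G''}-\langle w^{(j)},\Delta\rangle\big\}+(Xw^{(j)})^\top\boldsymbol\xi/n'.$$
The first term is at most $10\zeta r_T\le C\sigma/\sqrt n$ in absolute value. For the second, apply (9) to the $p$ spaces $\mathrm{span}(w^{(j)},\Delta)$, which are independent of these observations. This bounds it by $C\kappa^2\|\Delta\|\sqrt{D/n}\le C\sigma\sqrt{D/n}$, and also gives $\|w^{(j)}\|_{G''}\le C$. The third term is then conditionally Gaussian with variance at most $C\sigma^2/n$.

Outside a further event of probability $C/p^2$, we conclude that
$$\max_j|Z_j-\theta_j\beta_j|\le C_2\sigma\sqrt{D/n}.$$
Thus no $j$ with $\beta_j=0$ is selected, and every $j$ with $|\beta_j|\omega_j>2C_2\sigma\sqrt{D/n}$ is selected. ∎

### A.5. Proof of Theorem 3

Put $\nu=\sigma/\sqrt n$, so that $R\le H\nu$. In this proof, $\|\cdot\|$ and $\|\cdot\|_{\mathcal W}$ refer to $\Sigma_+=\Sigma+H^{-2}I$. The norm of $\Sigma_+$ dominates that of $\Sigma$, so it suffices to bound the error in it. The matrix defining the canonical correlations of $\Sigma_+$ is that of $\Sigma$ multiplied on both sides by contractions. Hence $\Sigma_+$ satisfies Condition 1.

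*The panel.* By Hoeffding's inequality, with probability at least $1-1/p^2$ every entry of $G-\Sigma_+$ is at most $\epsilon_0=C\sqrt{D/N}$ in absolute value. The function $\varphi$ is $\sigma$-Lipschitz on $[-R,R]$. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991) and the bounded differences inequality give, with the same probability,
$$\sup_{\|u\|_1\le R}\Big|\frac1N\sum_{i=1}^N\varphi(x_i^\top u)-E\varphi(x^\top u)\Big|\le C\sigma R\sqrt{D/N}.$$

Define $\epsilon$ and $\ell$ as in Section 3.1, with $\delta=1/(4DH^2)$. The assumption on $N$ makes the last bound at most $\nu^2$. It also ensures $\epsilon_0\ell hH^2\le\epsilon$ and $4\epsilon_0H^2\le1$.

In each call of Redesign, a base space involves at most $h$ coordinates. A vector in a sum of $\ell$ base spaces therefore satisfies
$$\big|\|v\|_G^2-\|v\|^2\big|\le\epsilon_0\|v\|_1^2\le\epsilon_0\ell hH^2\|v\|^2\le\epsilon\|v\|^2.$$
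So (1) holds in every call, even though the panel is reused. In particular, the two norms agree within a factor of two on every space of every $\mathcal W_t$.

*One stage.* We again prove (10). It holds at $t=1$ because $\|\beta\|_{\mathcal W^0}\le\sqrt2R$.

For each basis vector $v$, the variance of $y\,x^\top v$ is at most $4\sigma^2$. Its median-of-means estimate has error at most $C\sigma\sqrt{D/n_t}$ with probability at least $1-p^{-5}$ (Lugosi and Mendelson, 2019). There are at most $pD$ basis vectors. So with probability at least $1-C/p^2$,
$$|g_I(v)-E(y\,x^\top v)|\le\lambda\|v\|_G\quad\text{for all }I,\ v\in W_I,$$
where $\lambda=C\sigma\sqrt{mD/n_t}\ge\nu$.

Let $L(u)=E\{\varphi(x^\top u)-y\,x^\top u\}$. On the feasible set, the objective in step 2 differs from $L(u)+E(y\,x^\top b_t)$ by at most $2\lambda r_t+\nu^2$. By (10), $\beta$ has a feasible representation. The minimizer $u$ therefore satisfies
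$$\tfrac12(u-\beta)^\top\Sigma(u-\beta)\le L(u)-L(\beta)\le4\lambda r_t+2\nu^2 .$$
The first inequality uses $\nabla L(\beta)=0$ and $\varphi''\ge1$. Since $H^{-2}\|u-\beta\|_2^2\le4\nu^2$, we obtain $\|u-\beta\|^2\le8\lambda r_t+8\nu^2$.

After $h$ Frank–Wolfe steps, the optimization error is at most $2C_f/(h+2)$, where $C_f$ is the curvature constant (Jaggi, 2013, Theorem 1). Here the minimum value is zero, and $C_f$ is twice the squared $G$-diameter of the $\ell_1$ ball, so $C_f\le16R^2$. Thus $\|u-b_{t+1}\|_G^2\le\nu^2$, and
$$\|u-b_{t+1}\|^2\le\nu^2+4\epsilon_0R^2\le2\nu^2 .$$
It follows that $\Delta=\beta-b_{t+1}$ satisfies $\|\Delta\|\le\sqrt{8\lambda r_t}+5\nu$. Moreover,
$$\sqrt{D\delta}\,\|\Delta\|_{\mathcal W^0}\le\frac{2\sqrt2R}{2H}\le2\nu .$$

The schedule gives $r_t\ge C_1\sigma sD\sqrt{mD/n_t}$. For large $C_1$, this implies
$$\sqrt{8\lambda r_t}+7\nu\le\frac{r_t}{10\sqrt{sD}}.$$
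Proposition 2 now gives $\|\Delta\|_{\mathcal W_{t+1}}\le r_t/2$, which completes the induction. At $t=T$,
$$\|\hat\beta-\beta\|^2\le\frac{r_T^2}{100\,sD}\le C\sigma^2sKD^3/n .$$
A union bound over the stages finishes the proof. ∎
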